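# Near-Minimax Model Identification in Varying-Coefficient Additive Models with Adversarially Replaced Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract:** A varying-coefficient additive model is observed on $n$ subjects at $m$ visits each. An adversary who sees the data then replaces up to $\varepsilon n$ subjects, where $\varepsilon\le 1/3$ is known. We determine how far a term must be from an additive term, or from a varying-coefficient term, for the departure to be detectable. Suppose that the components and subject effects have integer Sobolev smoothness $r\ge2$, the covariate effects do not vanish, and the time–covariate vectors are i.i.d. across visits with a density bounded above and below. Up to replacing $\varepsilon$ by $\varepsilon\log(nm)$, the minimax separation is
$$
(nm)^{-\frac{2r}{4r+1}}+\Big(\frac{\varepsilon}{m\sqrt n}\Big)^{\frac{2r}{4r+1}}+\Big(\frac{\varepsilon}{m}\Big)^{\frac{2r}{2r+1}}+\frac{\varepsilon}{\sqrt m},
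$$
whatever the relative size of $m$ and $n$. The measurement errors must be independent, but need no moments, symmetry or density. We also obtain the minimax estimation rate, up to the same logarithm. Any method that ignores subject labels has separation at least of order $\varepsilon^{2r/(2r+1)}$, however large $m$ is. Our procedures search over subsets of subjects and do not run in polynomial time.

*Key words and phrases:* Adversarial contamination, longitudinal data, M-estimator, minimax testing, model identification, varying-coefficient additive model.

## 1. Introduction

Repeated measurements can go wrong at two levels. A single response may carry a large error, or the entire record of a subject may be unreliable, including its times and covariates. For uncorrupted data, the value of additional visits is described by the transition from sparse to dense sampling (Cai and Yuan (2011); Zhang and Wang (2016)). Much less is known about their value when some subjects cannot be trusted.

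We study this question for the varying-coefficient additive model (VCAM) of Zhang and Wang (2015), with regression function
$$
\mu_\vartheta(t,\mathbf x)=\alpha_0(t)+\sum_{k=1}^p\alpha_k(t)\beta_k(x_k),\qquad \vartheta=(\alpha_0,\dots,\alpha_p,\beta_1,\dots,\beta_p). \tag{1.1}
$$
The $k$th term is additive when $\alpha_k$ is constant, and of varying-coefficient type when $\beta_k$ is linear. Hu, Huang and You (2021) developed spline M-estimators of (1.1) for sparse and dense data, together with a penalized rule for classifying each term. Their theory treats a fixed model under a centering condition on the score. It leaves open how small a departure can be recognized, and how many outlying subjects can be tolerated.

We answer both questions, up to one logarithmic factor. We assume integer smoothness $r\ge2$, nonvanishing covariate effects, and visits that are independent given the subject effects; the conditions are listed in Section 2.1. Put $N=nm$, and let at most $q=\varepsilon n\le n/3$ subjects be replaced, with $q$ known. The rates for identification and estimation are
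$$
\rho_{\rm I}(\varepsilon)=N^{-\frac{2r}{4r+1}}+\Big(\frac{\varepsilon}{m\sqrt n}\Big)^{\frac{2r}{4r+1}}+\Big(\frac{\varepsilon}{m}\Big)^{\frac{2r}{2r+1}}+\frac{\varepsilon}{\sqrt m}, \tag{1.2}
$$
$$
\rho_{\rm E}(\varepsilon)=N^{-\frac{r}{2r+1}}+\Big(\frac{\varepsilon}{m}\Big)^{\frac{2r}{2r+1}}+\frac{\varepsilon}{\sqrt m}. \tag{1.3}
$$
We prove lower bounds at $\varepsilon$ and upper bounds at $\varepsilon\log N$. Three conclusions follow.

- Identification is more fragile than estimation. Its uncontaminated rate is lost whenever $q/\sqrt n\to\infty$, however dense the data. With sufficiently dense data, estimation keeps its rate even when a third of the subjects are replaced.
- With a fixed fraction replaced, identification is still consistent if $m/\log^2N\to\infty$. No procedure that merely pools the visits is uniformly consistent, whatever its loss or penalty.
- The unknown components, subject effects, design density and error laws cost at most the logarithm. The lower bounds hold when all of them are known.

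The first term of (1.2) is the classical nonparametric testing rate (Ingster and Suslina (2003); Fan, Zhang and Zhang (2001)). Mostafaiy and Dawood (2026) obtain separation rates for robust tests of a mean function in terms of the numbers of subjects and visits.

The closest results under contamination concern a Gaussian mean and a simple null hypothesis. Canonne et al. (2023) solved the finite-dimensional problem, and Li and Neykov (2026) treat constrained means. The first, second and fourth terms of (1.2) are what those results suggest if each subject is idealized as a Gaussian sequence with known variance $1/m$. The order $\varepsilon/\sqrt m$ also occurs in learning from untrusted batches (Qiao and Valiant (2018)). The Gaussian idealization misses the third term, which is a contamination modulus in the sense of Chen, Gao and Ren (2018).

The main obstacle in the present problem is that the null hypothesis is nonlinear and infinite-dimensional. In general, its parameters cannot be estimated as accurately as (1.2). Moreover, deleting subjects changes both the trend that an M-estimator targets and its information operator. We prove an expansion of the M-estimator, and of its bias-corrected squared norm, that holds simultaneously over all large sets of subjects. Passing from stability under deletion to robustness follows the resilience idea of Steinhardt, Charikar and Valiant (2018). Our lower bound uses the transportation inequality of Marton (1986); Mahloujifar, Diochnos and Mahmoody (2019) earlier used concentration of measure to construct data poisoning attacks.

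Section 2 gives the model and the estimator, and Section 3 its rate. Section 4 contains the identification procedure and the main theorems. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1. Model assumptions

The uncorrupted data satisfy
$$
y_{ij}=u_i(t_{ij})+\sum_{k=1}^p\alpha_k(t_{ij})\beta_k(x_{ijk})+e_{ij},\qquad i\le n,\ j\le m. \tag{2.1}
$$
Here $u_i=\alpha_0+U_i$ combines the trend and the subject effect, and is treated as a fixed unknown function. Write $V_{ij}=(t_{ij},\mathbf x_{ij})$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L_2$, and $\|g\|_{H^r}^2=\sum_{l\le r}\|g^{(l)}\|^2$.

Fix $p$, an integer $r\ge2$ and $L\ge4$. Let $\mathcal P$ be the class of models satisfying the following conditions.

**(A1)** All $V_{ij}$ and $e_{ij}$ are independent. The $V_{ij}$ have a common density $f$ on $[0,1]^{p+1}$, with $1/L\le f\le L$. The law $F_i$ of $e_{ij}$ satisfies $F_i([-L,L])\ge3/4$.

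**(A2)** For $1\le k\le p$, we have $\|\alpha_k\|_{H^r},\|\beta_k\|_{H^r}\le L$, $\int\alpha_k=1$, $\int\beta_k=0$ and $\|\beta_k\|\ge1/L$.

**(A3)** $n^{-1}\sum_i\|u_i\|_{H^r}^r\le L^r$.

An *adversary* is a possibly randomized rule that knows the model, inspects the data, and replaces the records of at most $q$ subjects by arbitrary records of $m$ visits. Only the resulting data are observed. Throughout, $q\le n/3$ is a known integer, $\varepsilon=q/n$ and $N\ge3$.

**Remark 1.** Random subject effects that are independent of the design and errors are covered by conditioning. If they are identically distributed with ${\rm E}\|u_i\|_{H^r}^r<\infty$, then (A3) holds with high probability for large $L$. Condition (A1) allows Cauchy, skewed and discrete errors. For $m>1$, it excludes time-invariant covariates. If covariates are dependent within a subject, the upper bounds apply with $m=1$ after retaining one visit per subject.

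### 2.2. Three-step M-estimation method

Define
$$
\lambda=\frac{\varepsilon\log N}{m},\qquad \tau=\frac1{\sqrt N}+\frac{\varepsilon\log N}{\sqrt m},\qquad \bar\rho_{\rm E}=\rho_{\rm E}(\varepsilon\log N),\qquad \bar\rho_{\rm I}=\rho_{\rm I}(\varepsilon\log N).
$$
For $z>0$, let $K(z)$ be the smallest member of $\{1,2,4,\dots\}$ that is at least $z^{-1/r}$. Set $J=K(\tau)$. Both $K(\bar\rho_{\rm E})$ and $K(\bar\rho_{\rm I})$ are at most $J$.

Let $\mathcal S_K$ be the space of piecewise polynomials of degree less than $r$ on $K$ equal cells of $[0,1]$. Let $\Theta_J$ consist of the $\vartheta\in\mathcal S_J^{2p+1}$ that satisfy the integral constraints in (A2) and $\|\vartheta\|_\infty\le L_0$. Here $L_0$ is a sufficiently large constant depending on $(p,r,L)$.

We use the smooth Huber-type loss $\ell=\log\cosh$, with score $\phi=\tanh$. A set $S\subset[n]=\{1,\dots,n\}$ is *admissible* if $|S|\ge n-2q$. The average over its $N_S=m|S|$ visits is denoted by $\mathbb P_S$.

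**Step I: M-estimators on subsets.** For each admissible $S$, let $\hat\vartheta_S$ minimize $\mathbb P_S\,\ell\{y-\mu_{\vartheta'}(V)\}$ over $\vartheta'\in\Theta_J$.

**Step II: Smoothing.** Discard the trend component of $\hat\vartheta_S$, and project the other $2p$ components onto $\mathcal S_K$ with $K=K(\bar\rho_{\rm E})$. Call the result $\tilde\vartheta_S$.

**Step III: Selection of a stable subset.** Among sets with $|S|\ge n-q$, choose $\hat S$ to minimize
$$
\max\{\|\tilde\vartheta_S-\tilde\vartheta_{S'}\|:\ S'\subset S\text{ admissible}\}.
$$
The estimators $\hat\alpha_k$ and $\hat\beta_k$ are the components of $\tilde\vartheta_{\hat S}$.

## 3. Asymptotic Results

In all theorems, $c>0$ and $N_0$ depend only on $(p,r,L)$. The constant $C$ may also depend on a prescribed error probability $\pi\in(0,1)$.

**Theorem 1.** *Assume* (A1)–(A3), *with $r\ge2$ and $q\le n/3$.*

(i) *For every model in $\mathcal P$ and every adversary, with probability at least $1-\pi$,*
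$$
\max_{1\le k\le p}\big(\|\hat\alpha_k-\alpha_k\|+\|\hat\beta_k-\beta_k\|\big)\le C\rho_{\rm E}(\varepsilon\log N).
$$

(ii) *Let $N\ge N_0$. For any estimator of any one of these $2p$ functions, there are a model in $\mathcal P$ and an adversary under which its error is at least $c\rho_{\rm E}(\varepsilon)$ with probability at least $1/4$.*

**Remark 2.** The term $n^{-1/2}$, familiar for dense data, is absent from (1.3). Under (A1), the average effect of the subjects is absorbed by the fitted trend. We make no claim about estimating $\alpha_0$.

## 4. Model Identification Procedure

### 4.1. Estimating the departure from a submodel

Fix $k\ge1$. To decide whether the $k$th term is additive, let the *target* be $\alpha_k$ and let $\mathcal N$ be the constant functions. To decide whether it is of varying-coefficient type, let the target be $\beta_k$ and let $\mathcal N$ be the affine functions. In either case, $d$ denotes the $L_2$ distance from the target to $\mathcal N$. The reduced form holds exactly when $d=0$.

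Let $\mathcal V_K$ consist of the $h=(a_0,\dots,a_p,b_1,\dots,b_p)\in\mathcal S_K^{2p+1}$ whose components other than $a_0$ integrate to zero. The derivative of (1.1) in the direction $h$ is
$$
D_\vartheta h(t,\mathbf x)=a_0(t)+\sum_{k=1}^p\{a_k(t)\beta_k(x_k)+\alpha_k(t)b_k(x_k)\}.
$$
Take $K=K(\bar\rho_{\rm I})$. Let $E\subset\mathcal V_K$ consist of the vectors whose target component is orthogonal to $\mathcal N$ and whose other components vanish. Write $\Pi_E$ for the orthogonal projection onto $E$.

Index visits by $\nu=(i,j)$, and write $\nu\in S$ when $i\in S$. Let $\hat\eta^S_\nu=y_\nu-\mu_{\hat\vartheta_S}(V_\nu)$. Define the operator $\hat G_S$ on $\mathcal V_J$ and the vectors $\hat\zeta_\nu^S\in E$ by
$$
\langle\hat G_Sh,h'\rangle=\mathbb P_S\{\phi'(\hat\eta^S)\,D_{\hat\vartheta_S}h\,D_{\hat\vartheta_S}h'\},\qquad
\langle\hat\zeta^S_\nu,h\rangle=\phi(\hat\eta^S_\nu)\,(D_{\hat\vartheta_S}\hat G_S^{-1}h)(V_\nu)\quad(h\in E).
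$$
The Moore–Penrose inverse is used if $\hat G_S$ is singular. Set
$$
Q_S=\|\Pi_E\hat\vartheta_S\|^2-\frac1{N_S^2}\sum_{\nu\in S}\|\hat\zeta_\nu^S\|^2,\qquad
Q=\min_{|S|\ge n-q}\ \max_{S'\subset S,\ |S'|\ge n-2q}Q_{S'}, \tag{4.1}
$$
and let $\hat d=\max(Q,0)^{1/2}$.

### 4.2. The minimax separation

**Theorem 2.** *Assume* (A1)–(A3), *with $r\ge2$ and $q\le n/3$. For every model in $\mathcal P$ and every adversary, with probability at least $1-\pi$,*
$$
|\hat d-d|\le C\rho_{\rm I}(\varepsilon\log N)
$$
*simultaneously for all $2p$ targets. On this event, the rule that selects the reduced form when $\hat d\le C\bar\rho_{\rm I}$ is correct for every target with $d=0$ or $d>2C\bar\rho_{\rm I}$.*

**Theorem 3.** *Let $r\ge2$, $q\le n/3$ and $N\ge N_0$, and fix a target. Consider any test of $d=0$ against $d\ge c\rho_{\rm I}(\varepsilon)$. Its two worst-case error probabilities, over $\mathcal P$ and all adversaries, sum to at least $4/5$. This remains true if the design is uniform, the errors are standard normal, $u_i=0$, and all other components are known.*

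**Remark 3.** Each term of (1.2) exceeds the others by a power of $n$ in some regime:

| Dominant term | Example |
|---|---|
| First | $\varepsilon=0$ |
| Second | $\varepsilon$ fixed, $m=n^a$ with $a>2r$ |
| Third | $m=1$, $\varepsilon\asymp n^{-1/4}$ |
| Fourth | $\varepsilon$ fixed, $m=n$ |

The second term has no counterpart in estimation.

Comparing terms in (1.2) and (1.3) gives the number of subjects that can be replaced without affecting the rate.

**Corollary 1.** *Under the conditions of Theorems 1–3, put*
$$
q_{\rm I}=\min\{\sqrt n,\ N^{2r/(4r+1)}\},\qquad q_{\rm E}=\min\{\sqrt N,\ \sqrt n\,N^{1/(4r+2)}\}.
$$
*The separation $N^{-2r/(4r+1)}$ is attainable if $q\log N=O(q_{\rm I})$, and unattainable if $q/q_{\rm I}\to\infty$. The same holds for the estimation rate $N^{-r/(2r+1)}$, with $q_{\rm E}$ in place of $q_{\rm I}$.*

The two branches of $q_{\rm E}$ meet at $m=n^{1/(2r)}$, the usual boundary between sparse and dense data. Those of $q_{\rm I}$ meet at $m=n^{1/(4r)}$.

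### 4.3. The limit of pooled procedures

Call a procedure *pooled* if it is invariant under all permutations of the $N$ visit records. With equal numbers of visits, the point estimators and the penalized identification rule of Hu, Huang and You (2021) are pooled, for every loss function.

**Theorem 4.** *Let $r\ge2$ and $1\le q\le n/3$. For pooled procedures and every $m$, the lower bounds of Theorems 1(ii) and 3 also hold with the rate $\varepsilon^{2r/(2r+1)}$.*

For fixed $\varepsilon$, pooled procedures therefore miss some departures of fixed size. By contrast, (4.1) detects departures of order $(m\sqrt n)^{-2r/(4r+1)}+m^{-1/2}$, up to a factor $\log N$.

## 5. Conclusion

Under (A1)–(A3), we have found the minimax rates for identifying and estimating the terms of a VCAM when subjects are replaced, from one visit per subject to arbitrarily dense sampling. A bounded score deals with heavy-tailed measurement errors. Dealing with unreliable subjects also requires the subject labels.

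Several limitations remain. The upper and lower bounds differ by a factor $\log N$ in $\varepsilon$. The procedures use $r$, $L$ and $q$, and require $n^{O(q)}$ fits. The lower bound for the second term of (1.2) uses an adversary that sees the data, and we do not claim it for random contamination. Finally, dense designs with serially dependent covariates are not covered.

## Appendix

### A.1. Preliminaries

Constants in $\lesssim$ depend only on $(p,r,L)$. In Sections A.1–A.3, every statistic is computed from the *uncorrupted* data. We write $W_S\lesssim_P a$ if $\max_S|W_S|/a$ is bounded in probability, uniformly over $\mathcal P,n,m,q$. The maximum is over admissible sets, all of which have $N_S\ge N/3$.

The estimators and their targets are bounded, and $\bar\rho_{\rm E},\bar\rho_{\rm I}\ge\tau$. In proving upper bounds, we may therefore assume that $\tau$ is below a small constant. Since $r\ge2$,
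$$
J^{-r}\le\tau,\qquad J\lesssim\tau^{-1/2}\le N^{1/4},\qquad \lambda\le\tau,\qquad \sqrt{\varepsilon\lambda}\le\tau. \tag{A.1}
$$

Let $\{B_l\}$ be the orthonormal cellwise Legendre basis of $\mathcal S_K^{2p+1}$, and let $\Pi_K$ be the cellwise $L_2$ projection. For $h\in\mathcal S_K^{2p+1}$ and $g\in H^r$, equivalence of norms on polynomials and Taylor's formula give
$$
\|h\|_\infty\lesssim\sqrt K\max_l|\langle h,B_l\rangle|\le\sqrt K\|h\|,\qquad
\|g-\Pi_Kg\|+K^{-1/2}\|g-\Pi_Kg\|_\infty\lesssim K^{-r}\|g\|_{H^r}. \tag{A.2}
$$

Write $D=D_\vartheta$ at the true parameter; it does not depend on the trend. Suppose that $\int a_k=\int b_k=0$ for $k\ge1$, and that each $\alpha_k'$ is bounded with integral one. Then
$$
\Big\|a_0(t)+\sum_k\{a_k(t)\beta_k(x_k)+\alpha_k'(t)b_k(x_k)\}\Big\|\asymp\|(a_0,\dots,b_p)\|. \tag{A.3}
$$
Indeed, the $p+1$ summands are orthogonal. Integrating the $k$th over $t$ recovers $b_k$. Subtracting $\alpha'_kb_k$ and using $\|\beta_k\|\ge1/L$ then bounds $a_k$. Relation (A.3) applies both to $Dh$ and to $\mu_{\vartheta'}-\mu_\vartheta$ for $\vartheta'\in\Theta_J$.

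Let $\psi_i(z)={\rm E}\phi(z+e_{i1})$. This function increases strictly from $-1$ to $1$ and has bounded derivatives of all orders. Define $\bar u_S$ and $w_S$ by
$$
\sum_{i\in S}\psi_i\{u_i(t)-\bar u_S(t)\}=0,\qquad w_S(t)=\frac1{|S|}\sum_{i\in S}\psi_i'\{u_i(t)-\bar u_S(t)\}. \tag{A.4}
$$
Let $\vartheta_S$ be the true parameter with trend $\bar u_S$, and put $\eta_\nu^S=y_\nu-\mu_{\vartheta_S}(V_\nu)$. By (A1) and (A.4),
$$
{\rm E}\,\mathbb P_S\{\phi(\eta^S)g(V)\}=0\quad\text{for every bounded }g. \tag{A.5}
$$
Define $G_S$ on $\mathcal V_J$ by $\langle G_Sh,h'\rangle=\int w_S\,Dh\,Dh'\,f$.

**Lemma 1.** *For admissible $S$, we have $\|\bar u_S\|_{H^r}\lesssim1$. As operators on $\mathcal V_J$, in both the $L_2$ and the supremum norm,*
$$
\|G_S^{-1}\|\lesssim1,\qquad \|G_S^{-1}-G_{[n]}^{-1}\|\lesssim\varepsilon .
$$

*Proof.* By (A3) and Markov's inequality, $\|u_i\|_\infty\lesssim1$ for at least nine tenths of the subjects in $S$. The average over $S$ of the laws of $u_i(t)+e_{i1}$ therefore gives mass at least $2/3$ to a fixed bounded interval. Hence $\bar u_S$ is bounded, and
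$$
|S|^{-1}\sum_{i\in S}\psi_i'\{u_i(t)-z\}\asymp1\quad\text{for $z$ in any fixed bounded set}. \tag{A.6}
$$
Averages of bounded functions over $S$ and over $[n]$ differ by $O(\varepsilon)$. Together with (A.6), this gives
$$
\|\bar u_S-\bar u_{[n]}\|_\infty+\|w_S-w_{[n]}\|_\infty\lesssim\varepsilon. \tag{A.7}
$$

By the implicit function theorem, $\bar u_S(t)$ is a smooth function of the $u_i(t)$. Differentiating (A.4) $l\le r$ times yields
$$
w_S\bar u_S^{(l)}=|S|^{-1}\sum_{i\in S}\{\psi_i'(u_i-\bar u_S)\,u_i^{(l)}+R_{il}\}.
$$
Here $R_{il}$ is a polynomial of degree at most $l$, with bounded coefficients, in the derivatives of $u_i-\bar u_S$ of orders $1,\dots,l-1$. For $l<r$, we have $\|u_i^{(l)}\|_\infty\lesssim\|u_i\|_{H^r}$. Induction and (A3) therefore bound $\|\bar u_S^{(l)}\|_\infty$ for $l<r$, and then $\|\bar u_S^{(r)}\|$.

The $L_2$ bound on $G_S^{-1}$ follows from (A.3) and (A.6). For the supremum norm, let $D^*$ be the Lebesgue adjoint of $D$, and write
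$$
D^*(w_Sf\,Dh)(z)=M(z)h(z)+Rh(z).
$$
The matrix $M(z)$ is block diagonal. Its block for $(a_0,\dots,a_p)$ is $\int w_Sf\,\mathbf b\mathbf b^{\top}d\mathbf x$ at $t=z$, where $\mathbf b=(1,\beta_1(x_1),\dots,\beta_p(x_p))^\top$. Its entry for $b_k$ is $\int w_Sf\alpha_k^2\,dt\,d\mathbf x_{-k}$ at $x_k=z$. By (A1), (A2) and (A.6), its eigenvalues are bounded above and below. Every term of $Rh$ integrates a component of $h$ against a bounded kernel, so $\|Rh\|_\infty\lesssim\|h\|$.

Projection onto $\mathcal V_J$ is $\Pi_J$ followed by subtraction of means. Thus $G_Sh=\Pi_J(Mh)+R'h$, with $\|R'h\|_\infty\lesssim\|h\|$. Taking the inner product with $h$ on one cell $I$ gives
$$
\|h\|_{L_2(I)}\lesssim|I|^{1/2}(\|G_Sh\|_\infty+\|h\|).
$$
Since $\|h\|\lesssim\|G_Sh\|$, it follows that $\|h\|_\infty\lesssim\|G_Sh\|_\infty$.

Finally, (A.7) gives $\|G_S-G_{[n]}\|\lesssim\varepsilon$ in both norms. Now use $G_S^{-1}-G_{[n]}^{-1}=G_S^{-1}(G_{[n]}-G_S)G_{[n]}^{-1}$. ∎

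### A.2. Stability under deletion of subjects

Let $K\le J$ be a power of two, and let $E$ be any subspace of $\mathcal V_K$. Define $\zeta_\nu^S\in E$ by
$$
\langle\zeta_\nu^S,h\rangle=\phi(\eta_\nu^S)(DG_S^{-1}h)(V_\nu),\qquad h\in E.
$$
Put
$$
\bar\zeta_S=\mathbb P_S\zeta^S,\qquad \Delta_S=N_S^{-2}\sum_{\nu\in S}\|\zeta_\nu^S\|^2,\qquad \sigma=\tau+\sqrt K\lambda.
$$

**Lemma 2.** *For any nonrandom unit vector $g\in E$,*
$$
\|\bar\zeta_S\|\lesssim_P\sqrt{K/N}+\sigma,\qquad
\langle g,\bar\zeta_S\rangle\lesssim_P\sigma,\qquad
\|\bar\zeta_S\|^2-\Delta_S\lesssim_P\tau\sqrt{K/N}+\sigma^2 .
$$

*Proof.* Call a family of centered vectors $\chi_\nu\in E$ *regular* if $\chi_\nu$ depends only on visit $\nu$ and
$$
|\langle\chi_\nu,h\rangle|\lesssim\|h\|_\infty,\qquad {\rm E}\langle\chi_\nu,h\rangle^2\lesssim\|h\|^2\qquad(h\in E).
$$
For a set $I$ of visits, write
$$
\chi(I)=\frac1N\sum_{\nu\in I}\chi_\nu,\qquad U(I;\chi,\chi')=\frac1{N^2}\sum_{\nu\ne\nu'\in I}\langle\chi_\nu,\chi'_{\nu'}\rangle .
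$$

*Step 1: Centering.* Let $\xi^S_\nu=\zeta^S_\nu-{\rm E}\zeta^S_\nu$ and $\xi=\xi^{[n]}$. By Lemma 1 and (A.7), each $\xi^S$ is regular, and so is $\kappa^S=(\xi^S-\xi)/\varepsilon$ when $q\ge1$. By (A.5), $\bar\zeta_S=(N/N_S)\xi^S(S)$. Since $\|\zeta^S_\nu\|\lesssim\sqrt K$ and $\|{\rm E}\zeta_\nu^S\|\lesssim1$,
$$
\|\bar\zeta_S\|^2-\Delta_S=(N/N_S)^2U(S;\xi^S,\xi^S)+O(\sqrt K/N).
$$
The last term is $O(\tau\sqrt{K/N})$.

*Step 2: The full sample.* Second moments give
$$
\|\xi([n])\|\lesssim_P\sqrt{K/N},\qquad\langle g,\xi([n])\rangle\lesssim_PN^{-1/2},\qquad U([n];\xi,\xi)\lesssim_P\sqrt K/N. \tag{A.8}
$$
This proves the lemma for $q=0$, so assume $q\ge1$. Bernstein's inequality for the $O(K)$ coefficients in (A.2) also gives
$$
\|\xi([n])\|_\infty\lesssim_P\sqrt{K\log(2K)/N}. \tag{A.9}
$$

*Step 3: Moment bounds.* Put $x=4q\log N=4N\lambda$, and write $|W|_x=({\rm E}|W|^x)^{1/x}$. There are at most $(n+1)^{2q}\le e^x$ admissible sets. Hence $|\max_S|W_S||_x\le e\max_S|W_S|_x$, and it suffices to bound $x$th moments for each fixed $S$.

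Let $\chi$ be regular, let $I$ be a fixed set of $O(\theta N)$ visits with $\theta\le1$, and put $s_\theta=\sqrt{\theta\lambda}+\sqrt K\lambda$. The moment form of Bernstein's inequality gives
$$
|\langle h,\chi(I)\rangle|_x\lesssim\sqrt{\theta\lambda}\,\|h\|+\lambda\|h\|_\infty\lesssim s_\theta\|h\|\qquad(h\in E). \tag{A.10}
$$
It also gives
$$
\big|\|\chi(I)\|\big|_x\lesssim\sqrt{K/N}+s_\theta,\qquad \big|\|\chi(I)\|_\infty\big|_x\lesssim\sqrt K s_\theta. \tag{A.11}
$$
For the first bound, take a $1/2$-net of the unit sphere of $E$, use moments of order $x+K$, and note that $K^{3/2}/N\lesssim\sqrt{K/N}$. For the second, apply (A.10) to the $O(K)$ vectors $\Pi_EB_l$ and use (A.2).

The statistic $U(I;\chi,\chi')$ is four times the average of $\langle\chi(I_1),\chi'(I\setminus I_1)\rangle$ over all $I_1\subset I$. The two factors are independent. Apply (A.10) conditionally on the second factor, followed by (A.11) and Minkowski's inequality. For regular $\chi$ and $\chi'$, this yields
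$$
|U(I;\chi,\chi')|_x\lesssim\sqrt{\theta\lambda}\sqrt{K/N}+s_\theta^2. \tag{A.12}
$$
We use $\theta=\varepsilon$ for the deleted set $S^c$, and $\theta=1$ for $S$. By (A.1), $s_\varepsilon\le\sigma$ and $\sqrt\varepsilon\,s_1\le\sigma$.

*Step 4: Linear terms.* We have
$$
\xi^S(S)=\xi([n])-\xi(S^c)+\varepsilon\kappa^S(S).
$$
The first two assertions follow from (A.8), (A.10) and (A.11). In the same way, using also (A.9),
$$
\|\xi(S)\|\lesssim_P\sqrt{K/N}+\sigma,\qquad \|\xi(S)\|_\infty\lesssim_P\sqrt K\big\{\sqrt{\log(2K)/N}+\sigma\big\}. \tag{A.13}
$$

*Step 5: The quadratic term.* By symmetry of $U$,
$$
U(S;\xi^S,\xi^S)=U([n];\xi,\xi)-U(S^c;\xi,\xi)+\varepsilon U(S;\kappa^S,\xi^S+\xi)-2\langle\xi(S^c),\xi(S)\rangle .
$$
The first three terms are $\lesssim_P\tau\sqrt{K/N}+\sigma^2$, by (A.8) and (A.12).

For the last term, condition on the visits in $S$. By (A.10), the ratio of $\langle\xi(S^c),\xi(S)\rangle$ to $\tau\|\xi(S)\|+\lambda\|\xi(S)\|_\infty$ has bounded $|\cdot|_x$ norm, with $0/0=0$. The ratio is therefore $\lesssim_P1$. Now (A.13) gives
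$$
\langle\xi(S^c),\xi(S)\rangle\lesssim_P\tau\sqrt{K/N}+\sigma^2+\sigma\sqrt{\log(2K)/N}.
$$
The final summand is at most $\sigma^2+\log(2K)/N\lesssim\sigma^2+\tau\sqrt{K/N}$. ∎

### A.3. A uniform expansion of the M-estimator

**Lemma 3.** *Suppose that every vector in $E\subset\mathcal V_K$ has zero trend component. Then*
$$
\|\Pi_E(\hat\vartheta_S-\vartheta)-\bar\zeta_S\|\lesssim_P\tau,\qquad
N_S^{-2}\sum_{\nu\in S}\|\hat\zeta^S_\nu\|^2-\Delta_S\lesssim_P\sqrt K/N .
$$

*Proof.* We apply exponential inequalities at the level $z=C_1(J+q)\log N$, with $C_1$ large. By (A.1), $z/N\lesssim\tau$. After union bounds, the resulting inequalities hold for all admissible $S$ with probability $1-O(N^{-1})$.

*Step 1: A preliminary rate.* For $\vartheta'\in\Theta_J$, let
$$
R_S(\vartheta')=\mathbb P_S[\ell\{y-\mu_{\vartheta'}(V)\}-\ell(\eta^S)].
$$
By (A.3), (A.5) and (A.6), ${\rm E}R_S(\vartheta')\asymp\|\vartheta'-\vartheta_S\|^2$. Since $\ell$ is Lipschitz, the summands are bounded and have second moments $\lesssim {\rm E}R_S(\vartheta')$.

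The set $\Theta_J$ has an $N^{-1}$-net in supremum norm with $\exp\{O(J\log N)\}$ elements. Bernstein's inequality therefore gives
$$
|R_S-{\rm E}R_S|\le\tfrac12{\rm E}R_S+O(\tau)\quad\text{on }\Theta_J .
$$
For large $L_0$, Lemma 1 shows that $\Pi_J\vartheta_S\in\Theta_J$, with supremum norm at most $L_0-1$. Put $\hat h=\hat\vartheta_S-\Pi_J\vartheta_S\in\mathcal V_J$. Comparing $\hat\vartheta_S$ with $\Pi_J\vartheta_S$ yields $\|\hat h\|\lesssim\sqrt\tau$. Thus $\|\hat h\|_\infty\lesssim\sqrt{J\tau}\lesssim\tau^{1/4}$, and the constraint involving $L_0$ is inactive.

*Step 2: Empirical bilinear forms.* Put
$$
[h]^2(t,\mathbf x)=|h(t)|^2+\sum_k|h(x_k)|^2,\qquad H(h,h')=\sum_{k\ge1}\{a_k(t)b_k'(x_k)+a_k'(t)b_k(x_k)\},
$$
where $a_k',b_k'$ are the components of $h'$. Consider the symmetric forms on $\mathcal V_J$ given by $\phi'(\eta^S)Dh\,Dh'$, by $\phi(\eta^S)H(h,h')$, and by $[h]^2$.

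At one visit, each has matrix $A^\top WA$, where $W$ is bounded and $A$ evaluates $h$ at the coordinates of $V$. We have $\|A\|^2\lesssim J$ and $\|{\rm E}A^\top A\|\lesssim1$. Hence the norm of each matrix, and that of its expected square, are $O(J)$.

We use the matrix Bernstein inequality (Tropp (2012)). It states that a sum of independent centered symmetric matrices of dimension $D_0$, with norms at most $b$ and matrix variance at most $v$, has norm $O(\sqrt{vz}+bz)$ with probability at least $1-2D_0e^{-z}$. So the $\mathbb P_S$-average of each form is within $O(\sqrt{J\tau})$ of its mean in operator norm. The first mean is $G_S$, and the second is zero by (A.5). The third form gives $\mathbb P_S[h]^2\lesssim\|h\|^2$ on $\mathcal V_J$.

Let $\delta_0=\Pi_J\vartheta_S-\vartheta_S$. By (A.2), $\|\delta_0\|\lesssim\tau$ and $\|\delta_0\|_\infty\lesssim\sqrt J\tau$. Bernstein's inequality gives $\mathbb P_S[\delta_0]^2\lesssim\tau^2+J\tau^3\lesssim\tau^2$.

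*Step 3: Linearization.* Put $\delta=\hat\vartheta_S-\vartheta_S=\hat h+\delta_0$. Then
$$
D_{\hat\vartheta_S}h=Dh+H(\delta,h),\qquad \hat\eta^S=\eta^S-D\delta-\tfrac12H(\delta,\delta).
$$
For $h\in\mathcal V_J$, the first-order condition and Taylor's formula give
$$
0=\mathbb P_S\{\phi(\eta^S)Dh-\phi'(\eta^S)D\delta\,Dh+\phi(\eta^S)H(\delta,h)\}+O\big(\|h\|_\infty\mathbb P_S[\delta]^2\big).
$$
Let $Z_S\in\mathcal V_J$ represent the functional $h\mapsto\mathbb P_S\{\phi(\eta^S)Dh\}$. Use Step 2 for the terms in $\hat h$, and the Cauchy–Schwarz inequality for those in $\delta_0$. This yields
$$
\|\hat h-G_S^{-1}Z_S\|\lesssim\sqrt{J\tau}\|\hat h\|+\tau+\sqrt J(\|\hat h\|^2+\tau^2)\lesssim\sqrt{J\tau}\|\hat h\|+\tau. \tag{A.14}
$$

Lemma 2, applied to the whole space $\mathcal V_J$, gives $\|G_S^{-1}Z_S\|\lesssim_P\sqrt J\tau$. Since $J\tau$ is small, (A.14) implies $\|\hat h\|\lesssim_P\sqrt J\tau$. Its right side is then $\lesssim_P(J\sqrt\tau+1)\tau\lesssim\tau$. The first assertion follows because $\Pi_EG_S^{-1}Z_S=\bar\zeta_S$ and $\Pi_E\Pi_J\vartheta_S=\Pi_E\vartheta$.

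*Step 4: The diagonal correction.* We have $\|\delta\|_\infty\lesssim\sqrt{J\tau}$, so Step 2 gives $\|\hat G_S-G_S\|\lesssim\sqrt{J\tau}$ in $L_2$ operator norm. The same bound holds for the difference of the inverses. For a unit vector $h\in E$, (A.2) now gives
$$
|\langle\hat\zeta_\nu^S-\zeta_\nu^S,h\rangle|\lesssim\sqrt J\sqrt{J\tau}\lesssim1 .
$$
Since $\|\zeta^S_\nu\|\lesssim\sqrt K$, each squared norm changes by $O(\sqrt K)$. This proves the second assertion. ∎

### A.4. Proofs of the upper bounds

Let $S_*$ be the set of subjects that were not replaced, so $|S_*|\ge n-q$. On every admissible subset of $S_*$, the observed statistics equal the uncorrupted ones. Lemmas 2 and 3 apply to these subsets even though $S_*$ depends on the data, because they hold simultaneously over all admissible sets. Also, $S\cap S_*$ is admissible whenever $|S|\ge n-q$.

*Proof of Theorem 1(i).* Take $K=K(\bar\rho_{\rm E})$, and let $E$ consist of all vectors in $\mathcal V_K$ with zero trend. By Lemmas 2 and 3 and (A.2), the error of the uncorrupted $\tilde\vartheta_S$ is
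$$
\lesssim_PK^{-r}+\sqrt{K/N}+\tau+\sqrt K\lambda\lesssim\bar\rho_{\rm E}.
$$
Let $R$ be the maximum of these errors. The criterion in Step III is at most $2R$ at $S_*$, and hence also at $\hat S$. Comparison with $\hat S\cap S_*$ bounds the error of $\tilde\vartheta_{\hat S}$ by $3R$. ∎

*Proof of Theorem 2.* With $K=K(\bar\rho_{\rm I})$, definition (1.2) gives
$$
K^{-r}+\sigma\lesssim\bar\rho_{\rm I},\qquad \tau\sqrt{K/N}=\sqrt K\Big(\frac1N+\frac{\varepsilon\log N}{m\sqrt n}\Big)\lesssim\bar\rho_{\rm I}^{\,2}.
$$
Put $g=\Pi_E\vartheta$. Since $\mathcal N\subset\mathcal S_K$, (A.2) gives $|\,\|g\|-d\,|\lesssim K^{-r}$. Expanding the square in (4.1) and applying Lemmas 2 and 3, we obtain for the uncorrupted statistics
$$
Q_S-\|g\|^2\lesssim_P\sigma\|g\|+\sigma^2+\tau\sqrt{K/N}\lesssim\bar\rho_{\rm I}\|g\|+\bar\rho_{\rm I}^{\,2}.
$$

Let $R=\max_S|Q_S-\|g\|^2|$, computed from the uncorrupted data. Choosing $S=S_*$ in (4.1) shows that $Q\le\|g\|^2+R$. For any $S$, choosing $S'=S\cap S_*$ shows that $Q\ge\|g\|^2-R$. Consequently,
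$$
|\hat d-\|g\||\le\min\{R/\|g\|,\sqrt R\}\lesssim_P\bar\rho_{\rm I}.
$$
A union bound over the $2p$ targets completes the proof. ∎

### A.5. Proofs of the lower bounds

Let $P_0$ be the law of the data when $f=1$, $u_i=0$, $\alpha_k=1$, $\beta_k(x)=x-1/2$ and the errors are standard normal. Let $P_s$ result from adding to the target a function $s$ that is orthogonal to the affine functions. If $\|s\|_{H^r}\le1$, this model belongs to $\mathcal P$ and has $d=\|s\|$. The regression function changes by $s(t)(x_k-1/2)$ or by $s(x_k)$.

Fix a smooth function $g$ supported in $(0,1)$, orthogonal to the affine functions, with $\|g\|=1$. Below, $c_1$ is a sufficiently small constant.

Call a law $\bar P$ *reachable* if it can be coupled with $P_0$ so that, with probability at least $9/10$, the two data sets differ in at most $q$ subjects. Under $P_0$, an adversary can then sample from the coupling and substitute the second data set whenever its budget allows. The resulting law is within $1/10$ of $\bar P$ in total variation.

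**Lemma 4.** *If ${\rm KL}(\bar P\|P_0)\le(1+n\varepsilon^2)/100$, then $\bar P$ is reachable.*

*Proof.* If $n\varepsilon^2\le1$, Pinsker's inequality bounds the total variation by $1/10$. Otherwise, we use Marton's inequality (Marton (1986); Boucheron, Lugosi and Massart (2013, Chapter 8)). For a product $P_0$ of $n$ laws and any $\bar P$, it provides a coupling under which the expected number of differing coordinates is at most $\{n\,{\rm KL}(\bar P\|P_0)/2\}^{1/2}$. With subjects as coordinates, this is at most $q/10$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.* We give three constructions, and use whichever has the largest separation.

(a) *The first two terms.* Let
$$
K=\big\lceil\{N^2/(1+n\varepsilon^2)\}^{1/(4r+1)}\big\rceil,\qquad g_l(z)=\sqrt K\,g(Kz-l+1),\qquad s=\sum_{l=1}^K\theta_lg_l,
$$
where the $\theta_l$ are independent centered normal variables with standard deviation $a=c_1K^{-r-1/2}$. We have $K\le N$, and $K\to\infty$ as $N\to\infty$. Thus, for $N\ge N_0$, with probability at least $9/10$,
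$$
c_1K^{-r}/2\le\|s\|\le2c_1K^{-r}\quad\text{and}\quad\|s\|_{H^r}\le1. \tag{A.15}
$$

Let $\bar P$ be the mixture of the laws $P_s$. Given the design, the responses have the same mean under $\bar P$ as under $P_0$, and are normal with covariance $I+a^2\Phi\Phi^\top$. Here the $l$th column of $\Phi$ contains the changes in the regression function caused by $g_l$.

These columns have disjoint supports. The squared norm $v_l$ of the $l$th column is at most a constant times $K$ times a binomial$(N,1/K)$ variable, so ${\rm E}v_l^2\lesssim N^2$. Therefore,
$$
{\rm KL}(\bar P\|P_0)=\frac12\sum_l{\rm E}\{a^2v_l-\log(1+a^2v_l)\}\lesssim a^4KN^2\le c_1^4(1+n\varepsilon^2).
$$
By Lemma 4, $\bar P$ is reachable. The error of any test under the corrupted $P_0$, plus its error under the uncorrupted $\bar P$, is thus at least $9/10$. Removing the prior mass outside (A.15) leaves $4/5$. Finally, $K^{-r}$ has the order of the first two terms of (1.2).

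(b) *The third term.* For $q\ge1$, take
$$
s(z)=c_1b^{r-1/2}g(z/b),\qquad b=(\varepsilon/m)^{2/(2r+1)}. \tag{A.16}
$$
Then $\|s\|_{H^r}\lesssim c_1$ and $\|s\|=c_1b^r$. The laws of one visit under $P_s$ and $P_0$ have total variation $\lesssim\int|s|\lesssim c_1\varepsilon/m$. Coupling each visit maximally changes an expected $O(c_1q)$ visits. Hence $P_s$ is reachable.

(c) *The fourth term.* Take $s=c_1\varepsilon m^{-1/2}g$. Then ${\rm KL}(P_s\|P_0)\lesssim c_1^2n\varepsilon^2$, so $P_s$ is reachable by Lemma 4.

In (b) and (c), the two error probabilities sum to at least $9/10$. ∎

*Proof of Theorem 1(ii).* In constructions (b) and (c), any estimator has error at least $\|s\|/2$ with probability at least $9/20$ under one of the two hypotheses. This gives the last two terms of (1.3).

For the first term, use no corruption. Take $K=\lceil N^{1/(2r+1)}\rceil$ and $s=c_1K^{-r-1/2}\sum_l\omega_lg_l$, with $\omega\in\{0,1\}^K$. The Varshamov–Gilbert lemma provides at least $2^{K/8}$ such functions, separated by a constant multiple of $c_1K^{-r}$. Their pairwise Kullback–Leibler divergences are $O(c_1^2K)$. Fano's inequality gives the claim (Tsybakov (2009, Chapter 2)). ∎

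*Proof of Theorem 4.* Use (A.16) with $b=\varepsilon^{2/(2r+1)}$. The one-visit laws $p_0$ and $p_s$ then have total variation at most $\varepsilon'=\varepsilon/10$. Hence there are probability laws $p_0'$ and $p_s'$ such that
$$
(1-\varepsilon')p_0+\varepsilon'p_0'=(1-\varepsilon')p_s+\varepsilon'p_s'.
$$
Indeed, the measure $(1-\varepsilon')\max(p_0,p_s)$ has mass at most one, and can be completed to a probability law.

Under either hypothesis, the adversary draws $M$ from the binomial$(N,\varepsilon')$ law. If $M\le qm$, it overwrites the first $M$ visits, all of which lie in the first $q$ subjects, with independent draws from $p_0'$ or $p_s'$, respectively. This occurs with probability at least $9/10$.

Under each hypothesis, the unordered collection of visits is therefore within $1/10$ in total variation of an unordered i.i.d. sample from the common mixture. The error probabilities of a pooled test sum to at least $4/5$. Likewise, a pooled estimator has error at least $\|s\|/2$ with probability at least $2/5$ under one hypothesis. Since $\|s\|=c_1\varepsilon^{2r/(2r+1)}$, the theorem follows. ∎
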